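# Free-configuration Biased Sampling: Collision Exponents and the Cost in Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kd-tree sampler of Bialkowski, Otte and Frazzoli learns to avoid obstacles. We ask how many of its first $n$ draws still collide, and how well the others cover the free space.

In the unit square, for every convex or semialgebraic obstacle set of positive area at positive distance from the border, the expected number of collisions is $n^{\beta+o(1)}$ with $\beta=(\sqrt{33}-3)/4$. The exponent of an individual run can be random. For one axis-parallel rectangle in the open square it is almost surely $\beta$ or $(\sqrt5-1)/2$, and both values have positive probability. We prove the corresponding dichotomy for a box in every dimension $d\ge2$.

The saving has a price. If the obstacle boundary has finite upper Minkowski content and includes a smooth patch oblique to all axes, the largest unsampled free ball has expected radius $n^{-1/(2d)+o(1)}$. About $\sqrt n$ uniform draws achieve the same.

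## I. Introduction

Bialkowski, Otte and Frazzoli [1] proposed a sampler for motion planning that records collision statistics in a kd-tree. Their errata [2] gives revised arguments that its distribution tends to the uniform distribution on the free space. Those arguments give no rate, and we know of no published one. The rates known for adaptive rejection sampling [3] concern other algorithms and Hölder densities.

This paper determines the collision exponent for a large class of planar obstacles and for axis-parallel obstacles in all dimensions. It also determines the coverage exponent in the presence of an oblique boundary. The results come from one feature of the sampler: only a free draw cuts a cell. Cells along an obstacle therefore keep a deep obstacle part while their free part shrinks.

The closest mathematical work concerns partial match queries in trees built from uniform points. In the plane these have exponent $(\sqrt{17}-3)/2$ for an interior line and $\sqrt2-1$ for a line on the border [4]–[6]. Our two collision exponents reflect the same distinction, and the geometric mean in Lemma 6 is the profile found by Curien and Joseph [5]. We also use the continuous-time embedding of Athreya and Karlin [7], and embedded branching processes as in Biggins [8] and Devroye [9]. We borrow these ideas but assume no result from these papers or from [2].

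## II. Algorithm

The cube $S=[0,1]^d$, $d\ge2$, is divided into a free set $S_F$ and an obstacle set $S_O$. We identify a node with its cell and write $|\cdot|$ for volume. Each leaf $v$ stores a weighted count $T$ of draws and a weighted count $F$ of free draws. Its mass is $M=|v|F/T$. The root starts with $T=F=0$ and has mass $1$ until it is cut.

**Algorithm 1** (one draw).

1. Select a leaf $v$ with probability proportional to $M$.
2. Draw $X$ uniformly from $v$ and add $1$ to $T$.
3. If $X\in S_F$, add $1$ to $F$ and cut $v$ by the hyperplane through $X$ normal to axis $1+(\operatorname{depth}(v)\bmod d)$. Each child $u$ receives the counts $(T,F)\,|u|/|v|$.

The pseudocode of [2], unlike its text, does not refresh $M$ after a collision. We follow the text, and show after Corollary 5 that the results hold under either reading.

Let $R_n$ be the number of the first $n$ draws that lie in $S_O$. Let $h_n$ be the supremum of the radii of open balls in $S_F$ that contain none of the first $n$ draws.

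## III. Analysis

Let $\partial$ be the boundary of $S_O$. We assume that $0<|S_F|<1$ and that

**(A)** the $\delta$-neighborhood of $\partial$ has volume $O(\delta)$ as $\delta\to0$.

Convex and semialgebraic sets satisfy (A). The exponents that we will obtain are the solutions $\alpha<\beta$ in $(1/2,1)$ of
$$2\alpha(1+\alpha)^{d-1}=2^{d-1},\qquad (1+2\beta)(1+\beta)^{d-1}=2^d .$$
For $d=2$ they are $(\sqrt5-1)/2\approx0.618$ and $(\sqrt{33}-3)/4\approx0.686$. The AM–GM inequality gives $\beta>d/(d+1)$.

For a node $v$, let $k_v$ be its depth, with the root at depth $0$. Put $V_v=|v|$, $A_v=|v\cap S_F|$ and $p_v=A_v/V_v$. The node is *free* if $p_v=1$ and *mixed* otherwise. A *cycle* consists of $d$ consecutive levels. The letters $c,C$ denote positive constants, and $U$ denotes a uniform variable on $[0,1]$.

We begin by separating the positions of the cuts from their times. For an absolutely continuous probability $\mu$ on a box, the *$\mu$-tree* is the infinite kd-tree in which each cell is cut at an independent point drawn from $\mu$ conditioned on that cell.

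**Proposition 1.** (a) Given the earlier levels, each cut divides the mass of its cell in proportions $U,1-U$.

(b) Fix $k$. If $\mu,\mu'$ are within total variation distance $\eta$, their trees can be coupled to agree to depth $k$ with probability tending to $1$ as $\eta\to0$, uniformly in $\mu,\mu'$.

*Proof.* Part (a) is the probability integral transform. The $\mu$-tree can be generated by inserting independent $\mu$-distributed points. The rank of each cutting point among the points in its cell is uniform. Hence the probability that $N$ points complete $k$ levels does not depend on $\mu$, and it tends to $1$. The first $N$ points for $\mu$ and $\mu'$ can be coupled to agree with probability at least $1-N\eta$. ∎

Now let each leaf draw at rate $M$ in continuous time. The successive draws follow Algorithm 1, and the total rate is at most $1$ because $F\le T$. A free draw is uniform on the free part of its leaf, whatever the counts are. The cuts therefore form the $\mu$-tree $\mathcal T$ of the uniform distribution on $S_F$. In particular, every $A_v$ is positive.

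Write $\mathbb E_{\mathcal T}$ and $\mathbb P_{\mathcal T}$ for conditioning on $\mathcal T$. Given $\mathcal T$, the numbers $G_v$ of draws made by the nodes are independent geometric variables with means $1/p_v$. The counts of $v$ at birth are
$$F_v=\sum_{a}\frac{V_v}{V_a},\qquad T_v=\sum_a G_a\frac{V_v}{V_a},\tag{1}$$
where $a$ ranges over the strict ancestors of $v$. The lifetime $L_v$ of a non-root node is a sum of independent exponential variables with means $(T_v+i)/(V_vF_v)$, for $0\le i<G_v$.

**Lemma 2.** Let $v$ have parent $u$ and depth $k$.

(a) $\mathbb E_{\mathcal T}L_v\le(k+1)V_u/A_v^2$.

(b) $\mathbb P_{\mathcal T}(L_v\le t)\le2(ktA_u^2/V_u)^s$ for $0<s\le1/2$.

(c) Given $\mathcal T$ and the history before its birth, $v$ makes on average at most $\sqrt{3kV_vt}$ draws in the next $t$ time units.

*Proof.* By (1), $V_v/V_u\le F_v\le k$ and $\mathbb E_{\mathcal T}T_v\le k/p_v$. Part (a) follows from
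$$\mathbb E_{\mathcal T}L_v=\frac{\mathbb E_{\mathcal T}T_v/p_v+(1-p_v)/p_v^2}{V_vF_v}.$$

The rate at which $v$ is cut is at most $A_vF_v/T_v\le kA_u/G_u$. Since $\mathbb P_{\mathcal T}(G_u\le x)\le p_ux$, we have
$$\mathbb E_{\mathcal T}G_u^{-s}\le p_u^s/(1-s)\qquad(0<s<1).\tag{2}$$
Together with $\min(1,x)\le x^s$, this gives (b).

After $i$ draws, the square of the number of draws has drift at most $(2i+1)V_vF_v/(T_v+i)\le V_v(2F_v+1)\le3kV_v$. This gives (c). ∎

The next lemma bounds the collisions by a sum that depends only on $\mathcal T$. For $\gamma\in(1/2,1)$ put $\theta=2\gamma-1$ and
$$\Phi(v)=A_v^{\theta}V_v^{1-\gamma},\qquad Z_k=\sum_{v\text{ mixed},\ k_v=k}\Phi(v),\qquad Z=\sum_{k\ge0}(k+1)Z_k .$$
Note that $\Phi$ decreases along every branch. Let $R(t)$ count the collisions by time $t$. Let $\Delta(t)$ be the integral over $[0,t]$ of $\sum_v A_v(1-M_v/V_v)$, where the sum is over the current leaves. The number of free draws then has compensator $|S_F|t-\Delta(t)$.

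**Lemma 3.** For $t\ge1$, we have $\mathbb E_{\mathcal T}R(t)\le C(1+Z)t^\gamma$ and $\mathbb E\Delta(t)\le Ct^\gamma\,\mathbb EZ$.

*Proof.* Only mixed nodes produce collisions, and those at depths $0$ and $1$ contribute $O(\sqrt t)$. Let $v$ be mixed, with depth $k\ge2$, parent $u$ and grandparent $g$. It is born by time $t$ only if $L_u\le t$. By Lemma 2(b,c), it contributes at most
$$2(ktA_g^2/V_g)^{\gamma-1/2}\sqrt{3kV_gt}=2\sqrt3\,(kt)^\gamma\Phi(g).$$
Summation proves the first bound.

For the second, the root contributes nothing. A node $v$ with mixed parent $u$ contributes at most $A_v\min(t,L_v)\le A_vt^\gamma L_v^{1-\gamma}$. By Lemma 2(a) and Jensen's inequality, its conditional mean is at most $(k_v+1)t^\gamma\Phi(u)$.

Suppose instead that the parent $u$ is free, and let $g$ be the last mixed ancestor. The node $v$ makes a single draw. Given $\mathcal T$ and the counts, its mean contribution over its whole life is $(T_v-F_v)/F_v$, and it is born by time $t$ with probability at most $\min(1,tV_u)\le(tV_u)^\gamma$. By (1),
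$$\mathbb E_{\mathcal T}(T_v-F_v)\le(k_g+1)V_v/A_g.$$
So $v$ contributes at most $(k_g+1)t^\gamma V_u^{1+\gamma}/A_g$.

Below a free child of $g$, the mean of $\sum_uV_u^{1+\gamma}$ starts at no more than $A_g^{1+\gamma}$ and is multiplied by $2/(2+\gamma)$ at each level. The total for this subtree is therefore at most $C(k_g+1)t^\gamma A_g^\gamma\le C(k_g+1)t^\gamma\Phi(g)$. ∎

**Lemma 4.** $\mathbb EZ<\infty$ for $\gamma=1-1/(5d+2)$.

*Proof.* Follow the cell of an independent uniform point of $S_F$. If a cut divides a side in proportions $w,1-w$, the mean shrinking factor is
$$\mathbb E[Uw+(1-U)(1-w)]\le\mathbb E\max(U,1-U)=3/4.$$
A mixed cell meets $\partial$. By (A), the cell at depth $k$ is thus mixed with probability at most $C\delta+C(3/4)^{k/d}/\delta$. Optimizing $\delta$, the mean of $\sum A_v$ over the mixed nodes at depth $k$ is at most $C(3/4)^{k/(2d)}$.

Apply Hölder's inequality with weights $\theta,1-\gamma,1-\gamma$, using $\sum V_v\le1$. This gives
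$$\mathbb EZ_k\le C(3/4)^{\theta k/(2d)}\,2^{(1-\gamma)k}=C\big(2(3/4)^{5/2}\big)^{k/(5d+2)},$$
and $2(3/4)^{5/2}<1$. ∎

**Corollary 5.** Almost surely, the $n$-th draw occurs at time $\Theta(n)$. For any $\gamma\in(1/2,1)$:

(a) if $\mathbb EZ<\infty$, then $\mathbb ER_n=O(n^\gamma)$;

(b) almost surely on $\{Z<\infty\}$, $R_n\le n^{\gamma+o(1)}$.

*Proof.* Let $N(t)$ count all draws, and put $c=|S_F|/2$. The compensated number of free draws has variance at most $t$. If $\mathbb EZ<\infty$, the Markov and Chebyshev inequalities therefore give $\mathbb P(N(t)<ct)\le Ct^{\gamma-1}$. Part (a) follows from
$$R_n\le R(n/c)+n\mathbf 1\{N(n/c)<n\}.$$
By Lemma 4 and Borel–Cantelli along $t=2^i$, eventually $N(t)\ge ct/2$. Eventually also $N(t)\le2t$, since the rate is at most $1$. Part (b) follows from Lemma 3 and Borel–Cantelli along the same times, conditionally on $\mathcal T$. ∎

If $M$ is not refreshed after collisions, the only estimate that we lose is Lemma 2(c). In that case, given $G_u$, the mean number of draws at a child $v$ of $u$ is at most $\min(1/p_v,\,tk_vV_v/G_u)$. By (2), this averages to at most $Ck_vt^\gamma\Phi(u)(A_u/A_v)^{1-\gamma}$. The last factor has conditional mean $1/\gamma$. Inserting it into $Z$ changes our expectation bounds only by a constant, so all conclusions persist.

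We now sharpen Lemma 4. Put
$$\kappa=\frac2{1+\gamma},\qquad\sigma=\frac1{1+\theta},\qquad\rho=\frac2{2+\theta}.$$
Then $\sigma<\rho<1<\kappa$, and $\kappa=\mathbb E[U^\gamma+(1-U)^\gamma]$. Moreover,
$$\kappa^{d-1}\sigma<1\iff\gamma>\alpha,\qquad\kappa^{d-1}\rho<1\iff\gamma>\beta.\tag{3}$$

**Lemma 6.** Let a fixed hyperplane divide the mass $A$ of a cell into parts $a,b$. Make a random cut parallel to it, and keep the child that meets it. The new masses satisfy
$$\mathbb E(a'b')^{\theta/2}=\rho(ab)^{\theta/2},\qquad \mathbb EA'^{\theta}\le\sigma A^\theta+2(ab)^{\theta/2}.\tag{4}$$
Also $\mathbb EA'\le3A/4$, and $\mathbb EA'^r\le2A^r/(1+r)$ for $r>0$. After $m$ such cuts the mass $A_m$ satisfies $\mathbb EA_m^\theta\le C\rho^mA^\theta$, with $C$ depending only on $\theta$.

*Proof.* Put $x=a/A$. The pair $(a',b')$ is $(Ua,b)$ with probability $x$ and $(a,Ub)$ otherwise. Hence $a'b'=Uab$, and
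$$\mathbb E(A'/A)^r=\frac{2-x^{1+r}-(1-x)^{1+r}}{1+r}.$$
For $r\le1$ the numerator is at most $1+2x(1-x)$. This proves the one-step bounds. Iterate (4), using $\sigma<\rho$. ∎

A *monotone arc* is a continuous planar curve whose two coordinates are monotone. The boundary of a bounded convex or semialgebraic planar set is a finite union of such arcs.

**Lemma 7.** If $d=2$ and $\partial$ is a finite union of monotone arcs, then $\mathbb EZ<\infty$ for every $\gamma\in(\beta,1)$.

*Proof.* Let there be $K$ arcs. Each meets the interior of a cell in a connected set. For a cell of width $W$ and height $H$, let $P_x$ and $P_y$ be the total lengths of the projections of these sets on the two axes. For a small $\eta$, chosen below, call a mixed node $v$ *regular* if $WP_y\le\eta A_v$ or $HP_x\le\eta A_v$.

*Regular nodes.* By symmetry, suppose that $WP_y\le\eta A_v$. Let $B_1,\dots,B_K$ be the projections on the vertical axis, which are intervals. At any other height, the open horizontal segment across $v$ is entirely free or entirely blocked. Let $\mu'$ be uniform on the union of the free segments at these other heights. It is a product measure, within distance $\eta$ of the uniform measure $\mu$ on $v\cap S_F$.

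Choose a height $y_i$ in each nonempty $B_i$. The $\mu'$-tree never cuts at a height in $B_i$, so each of its mixed cells meets one of the lines $y=y_i$. Consider the cells $u$ meeting one such line after $m$ cycles. The two coordinates evolve independently, so Lemma 6 gives
$$\mathbb E\sum_u\mu'(u)^\theta(V_u/V_v)^{1-\gamma}\le C(\kappa\rho)^m.$$

Now couple the two trees and use $\mu(u)^\theta\le\mu'(u)^\theta+\eta^\theta$. In $\mathcal T$, the mean of $\sum\Phi(u)/\Phi(v)$ over the mixed descendants $2m$ levels below $v$ is at most
$$CK(\kappa\rho)^m+4^m\big(\eta^\theta+\mathbb P(\text{the coupling fails})\big).$$
By (3) and Proposition 1, we can choose $m$ and then $\eta$ to make this at most $1/2$.

*Irregular nodes.* Put $r=\min(W,H)$ and $P=P_x+P_y$. Then $V_v\le r$ and $A_v\le rP/\eta$. The number $\delta=\theta-\gamma/2$ is positive because $\beta>2/3$, and
$$\Phi(v)\le CA_v^\delta\,r^{1-\gamma/2}P^{\gamma/2}.$$
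At depth $k$ we have $\sum P\le2K$. A mixed cell contains a square of side $r$ that meets $\partial$. By (A), at most $C2^i$ mixed cells of one level have $2^{-i-1}<r\le2^{-i}$. The level has only $2^k$ cells, so $\sum r\le C(k+1)$.

Proposition 1 gives $\mathbb E\sum A_v^2\le(2/3)^k$, so $\mathbb E\max A_v^\delta\le(2/3)^{k\delta/2}$. Applying Hölder's inequality to the irregular nodes, we obtain
$$\mathbb EZ_{k+2m}\le\tfrac12\mathbb EZ_k+C(k+1)(2/3)^{k\delta/2}.$$
Thus $\mathbb EZ_k$ decays exponentially. ∎

From here on, boxes are axis-parallel. When $S_O=\prod O_i$ is a single box, a mixed node *spans* axis $i$ if the interior of its $i$-th side contains the closure of $O_i$.

**Lemma 8.** (a) If $S_O$ is a finite union of boxes, then $\mathbb EZ<\infty$ for $\gamma\in(\beta,1)$.

(b) If $S_O$ is one box and $\gamma\in(\alpha,1)$, then $Z<\infty$ almost surely on the event that only finitely many nodes span an axis.

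*Proof.* For a mixed node $v$, let $J(v)\ne\emptyset$ be the set of axes normal to those facet hyperplanes of the obstacles that meet the interior of $v$. This set can only shrink along a branch. By induction on its size, it suffices to show that the mean of $\sum\Phi(u)/\Phi(v)$, over the mixed descendants with $J(u)=J(v)$, decays exponentially in the relative depth, uniformly in $v$. For (b) we need this only when $v$ spans no axis.

Write $J=J(v)$. The projection of each such descendant on $\mathbb R^J$ contains one of boundedly many points $z$ formed from facet coordinates. Fix $z$. Keep both children at cuts on axes outside $J$, and keep the child whose projection contains $z$ at the other cuts. Inside $v$, the free set is invariant along the axes outside $J$. After $m$ cycles the mean sum is therefore at most
$$\kappa^{(d-|J|)m}\,\mathbb E(\bar A_m/\bar A_0)^\theta,$$
where $\bar A_m$ is the free volume of the projection.

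(a) If $|J|=1$, the expectation is $O(\rho^m)$ by Lemma 6. If $|J|\ge2$, Lemma 6 and Jensen's inequality bound it by $(9/16)^{\theta m}\le e^{-\theta m/2}\le\rho^m$. Apply (3).

(b) Now the free part of the projection is a box with one orthant at $z$ removed. By (3), it is enough to bound the expectation by $C(\kappa^{|J|-1}\sigma)^m$. If $|J|=1$, it equals $\sigma^m$.

If $|J|\ge3$, it is at most $(3/4)^{3\theta m}$. This suffices because
$$\frac1{\kappa^2\sigma}=(1+\theta)\Big(\frac{3+\theta}4\Big)^2\le\Big(\frac{5+3\theta}6\Big)^3\le(4/3)^{3\theta}.$$
The two inequalities follow from AM–GM and from the tangent to $(4/3)^\theta$ at $\theta=1$.

If $|J|=2$, let $a,b,e$ be the areas of the three free quadrants, with $e$ opposite the obstacle, and let $A=a+b+e$. A cut on one axis multiplies $a$ by $U$ with probability $a/A$, and otherwise multiplies both $b$ and $e$ by $U$. On the other axis the roles of $a$ and $b$ are exchanged.

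Thus every cut multiplies $ab$ by $U$, and cuts on the first axis do the same to $ae$. On the second axis,
$$\mathbb E(a'e')^{\theta/2}\le\sigma(ae)^{\theta/2}+\frac bA(ae)^{\theta/2}\le\sigma(ae)^{\theta/2}+(ab)^{\theta/2}.$$
The product $be$ is symmetric. After $i$ cuts, the $\theta/2$-moments of all three products are therefore $O(\rho^iA^\theta)$. By (4), so is the $\theta$-moment of the total area. Finally, $\rho^2\le\sigma$. ∎

We turn to lower bounds. Consider a box $Q\times I\subset S$, with $I$ an interval along any one axis. Suppose that inside it $S_O$ agrees, up to a null set, with $\{(y,z):g_1(y)\le z\le g_2(y)\}$.

- The box is a *two-sided wall* if $g_1,g_2$ are Lipschitz and $\inf I<\min g_1\le\max g_1<\min g_2\le\max g_2<\sup I$. It is *flat* if both functions are constant.
- The box is a *flat one-sided wall* if $g_1<g_2$ are constants in $I$ and exactly one of them is an endpoint of $I$.

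A convex or semialgebraic obstacle set of positive volume, at positive distance from the border of $S$, has a two-sided wall. This follows from the local Lipschitz continuity of convex functions in the first case, and from cylindrical decomposition in the second.

**Lemma 9.** (a) If $S_O$ has a two-sided wall, then $R_n\ge n^{\beta-o(1)}$ with positive probability.

(b) Almost surely, if some node of $\mathcal T$ is a flat two-sided wall, then $R_n\ge n^{\beta-o(1)}$. The same holds for flat one-sided walls with $\alpha$ in place of $\beta$.

*Proof.* Let $j$ be the number of sides. Take $\gamma=\alpha$ if $j=1$ and $\gamma=\beta$ if $j=2$. Put
$$\lambda=\frac1{1+\gamma},\qquad\nu=\frac1{j+2\gamma-1},\qquad\tau=(d-1)\lambda+2\nu.$$
Since $(2\lambda)^{d-1}j\nu=1$, we have
$$\zeta:=(d-1)(\log2\lambda+1-\lambda)+\log j\nu+1-j\nu=\gamma\tau-\nu>0.$$

For a wall, let $b_1=\min g_1-\inf I$, $b_2=\sup I-\max g_2$ and $\ell=b_1+b_2$. Call it *balanced* if $j=1$ or $b_1/\ell\in[1/3,2/3]$. Its *roughness* is $\Lambda\operatorname{diam}(Q)/\ell$, where $\Lambda$ is a fixed Lipschitz constant of $g_1,g_2$, taken to be $0$ for flat walls.

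*Step 1: offspring.* Fix a small $\varepsilon>0$. An *offspring* of a balanced wall node is a balanced $j$-sided wall $m$ cycles below it with two properties. Each side of $Q$ has shrunk by a factor in $e^{-m[\lambda-\varepsilon,\lambda+\varepsilon]}$, and $\ell$ has shrunk by a factor in $e^{-m[\nu-\varepsilon,\nu+\varepsilon]}$.

A flat wall has $2^{(d-1)m}$ wall descendants at that depth. For each of them, the $d$ shrinking factors are independent. The factor of a side of $Q$ is a product of $m$ independent uniform variables, and so is that of $\ell$ when $j=1$.

For $j=2$, put $x=b_1/\ell$. After one cut of $I$, the new ratio $x'$ has density $x/x'^2$ on $(x,1)$ and $(1-x)/(1-x')^2$ on $(0,x)$. This density is at least $\min(x,1-x)$. If $x$ is uniform, then $x'$ is uniform and independent of $-\log(\ell'/\ell)$, which is exponential with rate $2$. From a balanced wall, the first cut changes $\ell$ by a factor of at most $3$. At the cost of a factor $1/3$ in probability, we may take the ratio to be uniform from then on.

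By Stirling's formula, a sum of $m$ exponential variables with rate $r$ lies within $\varepsilon m/4$ of $my$ with probability at least $\exp(m(\log ry+1-ry)-o(m))$. For large $m$, the mean number of offspring of a balanced flat wall is therefore at least $2e^{m(\zeta-\varepsilon)}$. This remains true if we halve the windows and, for $j=2$, require $b_1/\ell\in[2/5,3/5]$.

Fix such an $m$. In a wall of roughness at most $\eta$, replace the obstacle by $Q\times[\min g_1,\max g_2]$. This changes the uniform free distribution by at most $2\eta$. It changes the lengths $b_1,b_2$ of any wall descendant by at most $\eta\ell$. By Proposition 1(b), for small $\eta$ the mean number of offspring is still at least $e^{m(\zeta-\varepsilon)}$. For $j=2$ we have $\lambda>\nu$, so the roughness decreases geometrically from one generation to the next.

*Step 2: growth.* Thin the offspring so that their conditional mean is exactly $e^{m(\zeta-\varepsilon)}>1$. The offspring numbers are bounded and conditionally independent. Hence the normalized generation sizes form a martingale bounded in $L^2$, uniformly in the starting node.

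Call the starting node *fertile* if its $i$-th generation has at least $ce^{mi(\zeta-\varepsilon)}$ members for some $c>0$ and all $i$. By the second moment inequality, every balanced wall node of roughness at most $\eta$ is fertile with probability at least some $q>0$.

*Step 3: collisions.* Condition on a tree $\mathcal T$ with a fertile node. In all of its generations, $c|Q|\le V\le|Q|$ and $|Q|\ell\le A\le3|Q|\ell$. A node $v$ of generation $i$ thus has $p_v\le Ce^{-mi(\nu-\varepsilon)}$.

Between consecutive generations, $|Q|$ changes by a bounded factor. Summing Lemma 2(a) along the branch, the mean time at which $v$ is cut is at most $Ci^2e^{mi(\tau+(d+1)\varepsilon)}$.

Put $t_i=e^{mi(\tau+(d+2)\varepsilon)}$. Except with probability $Ci^2e^{-mi\varepsilon}$, the node $v$ is cut by time $t_i$ and has $G_v-1\ge e^{mi(\nu-2\varepsilon)}$. By Markov's inequality and Borel–Cantelli, this eventually holds for at least half of each generation. So $R(t_i)\ge ce^{mi(\gamma\tau-3\varepsilon)}$, and Corollary 5 gives
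$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge\frac{\gamma\tau-3\varepsilon}{\tau+(d+2)\varepsilon}.$$

*Step 4: letting $\varepsilon\to0$.* Let $\mathcal W$ be the event that, for each $\eta>0$, there are balanced $j$-sided walls of roughness at most $\eta$ at arbitrarily large depths. By Lévy's zero–one law, almost surely on $\mathcal W$ there is a fertile node for every small rational $\varepsilon$. Hence $R_n\ge n^{\gamma-o(1)}$ on $\mathcal W$.

A flat one-sided wall clearly yields $\mathcal W$. Below a flat two-sided wall, follow a branch of walls and put $y=\min(b_1,b_2)/\ell$. A cut of $I$ changes $\min(b_1,b_2)$ with probability $2y$, and gives a balanced wall with probability at least $y/3$. Since $\ell\to0$ by Lemma 6, the first event happens infinitely often. By the conditional Borel–Cantelli lemma, so does the second. This proves (b).

For (a), fix one $\varepsilon$ and shrink the given wall until $b_1=b_2$ and its roughness is below $\eta/2$. On each of its $2d$ facets, choose a relative interior point near which the wall is free almost everywhere. With positive probability, the first $2d$ cuts along one branch are made near these points, one for each facet. They produce a balanced wall node of roughness at most $\eta$. With positive probability this node is fertile, and then $\mathcal W$ holds. ∎

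**Lemma 10.** Let $S_O=\prod O_i$ be a closed box in $(0,1)^d$. Almost surely, some node is a flat wall. Almost surely, if infinitely many nodes span an axis, then some node is a flat two-sided wall.

*Proof.* For a mixed node $v$, let $\varphi_i$ be the fraction of its $i$-th side covered by $O_i$. Let $Y_i$ consist of the points $x\in v$ with $x_i\notin O_i$ and $x_l\in O_l$ for all $l\ne i$. Put $c_0=\min(|S_O|/d,\,2^{-d-1})$, and call $v$ *$i$-favorable* if $|Y_i|\ge c_0A_v$.

Generate the subtree of such a node by inserting points. The first $N$ all lie in $Y_i$ with probability at least $c_0^N$. For a suitable $N=N(d)$, they then complete two cycles with probability at least $1/2$. In that case, keep the obstacle on axis $i$, and take the upper and then the lower child on each other axis. The result is a flat wall, which is two-sided if $v$ spans axis $i$. By Lévy's law, it suffices to find infinitely many favorable nodes of the required kind.

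Follow the child with the larger obstacle fraction at every cut. Along this branch $\prod\varphi_l\ge|S_O|$. Hence $|Y_i|/V_v\ge|S_O|(1-\varphi_i)$, while $p_v\le\sum_i(1-\varphi_i)$. Every node on the branch is favorable for some $i$, which proves the first claim.

For the second claim, by König's lemma it suffices to exclude an infinite descending path of nodes that span axis $i$ and are not $i$-favorable. Take such a node about to be cut on axis $i$. Let $\ell$ be the length of its $i$-th side outside $O_i$, and put $\varphi=\prod_{l\ne i}\varphi_l$. The cut misses $O_i$ with probability
$$s=\frac{\ell}{\ell+|O_i|(1-\varphi)},\qquad\text{and}\qquad s\varphi=\frac{|Y_i|}{A_v}<c_0.$$
Put $y=\ell/(c_0|O_i|)$ and $r=2^{d+2}$. If $\varphi\ge1/2$ then $s\le2c_0$, and otherwise $s\le\min(1,2c_0y)$. In both cases $s\le2c_0+y^r$.

Give the node weight $\Psi=1+2^{d+1}y^r$. One cycle later at most $2^{d-1}$ descendants span axis $i$, and none does unless the cut missed $O_i$. By Lemma 6, their mean total weight is at most $2^{d-1}(s+y^r)\le\Psi/2$. Since $\Psi\ge1$, these paths die out almost surely. ∎

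The last two lemmas concern coverage. The first does not use (A).

**Lemma 11.** For every measurable $B\subset S$, the first $n$ draws all miss $B$ with probability at most $2e^{-|B|\sqrt n}$.

*Proof.* Let $v_i$ be the leaf selected for draw $i$, and let $f_i$ be the density of that draw given the earlier ones. By the inheritance rule,
$$D_n(x)=\sum_{i\le n}\frac{\mathbf 1\{x\in v_i\}}{V_{v_i}}$$
is the value of $T/V$ at the leaf containing $x$ after $n$ draws.

The root's term in (1) shows that $F\ge V$ at every non-root leaf. Since $\sum M\le1$, it follows that $f_i(x)\ge1/D_n(x)$ for $i\le n$. This also holds while the root is uncut, when $f_i=1$. Therefore
$$\sum_{i\le n}f_i(x)+D_n(x)\ge\frac n{D_n(x)}+D_n(x)\ge2\sqrt n.$$

Let $q_i$ be the probability that draw $i$ hits $B$ given the past, and let $q_i'$ be the same probability given also $v_i$. Integration over $B$ gives $\sum q_i+\sum q_i'\ge2|B|\sqrt n$. So one of the two sums is at least $|B|\sqrt n$.

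Because $(1-q)e^q\le1$, the process $\mathbf 1\{\text{no hit by draw }i\}\,e^{q_1+\dots+q_i}$ is a supermartingale. The same is true with $q'$ in place of $q$. Apply Markov's inequality to each. ∎

Call $z\in(0,1)^d$ an *oblique boundary point* if, near $z$, we have $\{\psi<0\}\subset S_F\subset\{\psi\le0\}$ for a $C^1$ function $\psi$ that vanishes at $z$ and has no zero partial derivative there.

**Lemma 12.** If there is an oblique boundary point, then $h_n\ge n^{-1/(2d)-o(1)}$ with positive probability.

*Proof.* Translate, reflect and rescale the axes so that $z=0$ and all partial derivatives of $\psi$ lie in $[1/2,2]$ nearby. This changes lengths and volumes by bounded factors.

Fix a small $\delta$. The point with $i$-th coordinate $\delta$ and all other coordinates $-5\delta$ is interior to $S_F$. With positive probability, the first cycle along the branch of lower children cuts near these $d$ points in turn. With positive probability, the next cycle, along upper children, cuts at points of $(-\delta/(16d),0)^d$. The resulting cell has sides at least $\delta/2$, and its lower corner $l$ satisfies $0<g\le\delta/8$, where $g=-\psi(l)$.

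From now on always follow the upper child, and write $v_k$ for the node at depth $k$. The lower corner stays free, so each of its coordinates moves by at most $\delta/4$ in total. Thus $V_{v_k}\ge c$. For the current $l$ and $g$, the free part of the cell lies between the simplices
$$\Big\{y\ge l:\sum(y_i-l_i)<g/2\Big\}\quad\text{and}\quad\Big\{y\ge l:\sum(y_i-l_i)\le2g\Big\}.$$
It therefore contains a ball of radius $cA_{v_k}^{1/d}$.

By Proposition 1(a) and the law of large numbers, $A_{v_k}=e^{-k+o(k)}$. By Lemma 2(b) and Borel–Cantelli, for each $\varepsilon>0$ we eventually have $L_{v_k}>e^{(2-\varepsilon)k}$. No free draw lies in the interior of a cell before that cell is cut. So at time $e^{(2-\varepsilon)k}$ there is an unsampled free ball of radius $e^{-k/d+o(k)}$. Corollary 5 converts time into draws. ∎

We can now state the results. Assumption (A) and $0<|S_F|<1$ remain in force.

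**Theorem 13.** We always have $\mathbb ER_n=O(n^{1-1/(5d+2)})$. If $S_O$ has a two-sided wall, then $\mathbb ER_n\ge n^{\beta-o(1)}$. Suppose in addition that $S_O$ is a finite union of boxes, or that $d=2$ and $\partial$ is a finite union of monotone arcs. Then
$$\mathbb ER_n=n^{\beta+o(1)},$$
and $R_n\le n^{\beta+o(1)}$ almost surely.

*Proof.* The upper bounds follow from Corollary 5 with Lemmas 4, 7 and 8(a). The lower bound follows from Lemma 9(a). ∎

**Theorem 14.** If $S_O$ is a closed box in $(0,1)^d$, then $\log R_n/\log n$ converges almost surely. Its limit is $\alpha$ or $\beta$, and each value has positive probability.

*Proof.* If infinitely many nodes span an axis, Lemmas 8(a), 9(b) and 10, with Corollary 5, give the limit $\beta$. Otherwise the same argument with Lemma 8(b) gives $\alpha$. The value $\beta$ has positive probability by Lemma 9(a).

Each cell of the first cycle has full length on the axis about to be cut, and reaches the border of $S$ on another axis. Its cutting hyperplane therefore passes through the obstacle with positive probability. If all these cuts do so, no deeper node spans an axis. Hence $\alpha$ also has positive probability. ∎

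**Theorem 15.** Almost surely and in expectation, $h_n=O\big((\log n/\sqrt n)^{1/d}\big)$. If there is an oblique boundary point, then
$$\mathbb Eh_n=n^{-1/(2d)+o(1)}.$$

*Proof.* For large $n$, divide $S$ into equal cubes of volume between $2\log n/\sqrt n$ and $2^{d+1}\log n/\sqrt n$. By Lemma 11, some cube is missed with probability $O(n^{-3/2})$. This proves the upper bounds. Lemma 12 gives the lower bound. ∎

## IV. Summary

For the planar and axis-parallel obstacles of Theorem 13, free-configuration biased sampling reduces the expected number of collisions from order $n$ to $n^{\beta+o(1)}$. For a single interior box, the exponent of a run depends on whether cells reaching across the obstacle persist forever. An oblique boundary makes the expected radius of the largest unsampled free ball $n^{-1/(2d)+o(1)}$, compared with $n^{-1/d+o(1)}$ for uniform draws.

For curved obstacles with a two-sided wall in dimension $d\ge3$, we have only placed the exponent of $\mathbb ER_n$ between $\beta$ and $1-1/(5d+2)$. Whether it equals $\beta$ remains open.
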